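# Independence of the outcomes of rational iterative methods for solving polynomial equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variants of Newton's method are commonly compared by running them from a common starting point and recording which converge, to which root, and in how many steps. We show that for complex polynomials these outcomes place no constraint on one another. Take k rational iterations without memory, each locally convergent at all roots of a general polynomial of degree d ≥ 2k+2, and suppose that no two of them always have the same basins. Then a single polynomial of degree d exhibits all (d+1)^k combinations of limit roots and failures, each on an open set of starting points. The k outcomes are statistically independent with respect to logarithmic density at a suitable point. For each small tolerance, any sufficiently large iteration counts can also be prescribed exactly, by perturbing the polynomial and the starting point. Newton's method and six of its third order variants satisfy the hypotheses when d ≥ 16.

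**Keywords:** Polynomial equation, Iterative methods, Newton's method, Basin of attraction, Attracting cycle, Independence.

## I. Introduction

Let f be a complex polynomial of degree d. The standard way to approximate a solution of

$$f(z)=0 \tag{1}$$

is Newton's iteration

$$z_{n+1}=z_n-\frac{f(z_n)}{f'(z_n)},\qquad n=0,1,2,\dots \tag{2}$$

Many variants replace the denominator in (2) by a mean of derivative values. Weerakoon and Fernando [2] obtained third order from the arithmetic mean. Hasanov et al. [3] and Nedzhibov [4] used other quadrature rules, and Özban [5] used the harmonic mean and the midpoint rule. Jayakumar and Kalyanasundaram [1] combined the harmonic mean with Simpson's rule. They reported smaller iteration counts, and an example in which their method converges while the arithmetic mean method does not. This raises the question of what such comparisons can establish. Can the behaviour of some methods from a starting point ever force the behaviour of another?

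McMullen [6] proved that no rational iteration is generally convergent when d ≥ 4. Reinke et al. [7] and Grabbel et al. [8] showed that the Weierstrass and Ehrlich–Aberth methods are not generally convergent either. Fisher et al. [9] approximated prescribed sets by the basins of a suitably chosen rational map. Each of these results concerns one iteration at a time. For a pair of algebraic families of rational maps, DeMarco and Mavraki [10] produced common preperiodic points by imposing one condition after another; see also their later work [11] on relations among several maps.

In this paper we treat any number k of given rational methods with pairwise different basins, in any fixed degree d ≥ 2k+2. We prove that every joint outcome occurs, already for one polynomial. The bound on d does not depend on the orders of the methods or on the complexity of their formulas.

The proof constructs a starting point that lands on a repelling cycle of every method, with k multipliers that vary freely. The successive conditions follow the idea of [10], and the rescaling near a repelling cycle goes back to Tan [12] and Buff and Epstein [13]. The main difficulty is that all the conditions concern the same starting point, so the earlier ones might force the next. Lemmas 4.5 and 4.6 overcome this.

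Section II contains the definitions, and Section III recalls the known methods and theorems that we use. Section IV states and proves the main result. Examples are given in Section V, and Section VI discusses the scope of the result.

## II. Definitions

Write $\mathbb P^1=\mathbb C\cup\{\infty\}$, and let $T^n$ denote the n-th iterate of T. The multiplier of a fixed point b of $T^q$ is $(T^q)'(b)$. A point is preperiodic if its orbit is finite.

**Definition 2.1:** A *rational method* for degree d is a rational function $T_f(z)$ of z and of the coefficients of a monic polynomial f of degree d, with the following property: for f outside a proper algebraic subset, every root of f is an attracting fixed point of $T_f$.

**Definition 2.2:** Two methods S and T are *related* if some iterates $F=S^m$ and $G=T^n$, with m, n ≥ 1, satisfy

$$F\circ F=F\circ G,\qquad G\circ G=G\circ F \tag{3}$$

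identically in f and z. Otherwise they are *unrelated*.

From (3) we get $F\circ G^r=F^{r+1}$ for all r. Hence, if $G^r(z)$ tends to a root, then $F^r(z)$ tends to the same root, and the converse holds by symmetry. So related methods give each root the same basin, and methods with different basins are unrelated.

**Definition 2.3:** A method is *trapped* at (f, z) if the orbit of z tends to an attracting cycle of period greater than one. If the orbit tends to a root α, its *iteration count* for the tolerance ε is the least n with $|T_f^n(z)-\alpha|<\varepsilon$.

**Definition 2.4:** The *logarithmic mean* at $z_0$ of a bounded measurable function g is

$$\lim_{L\to\infty}\frac1{2\pi L}\int_{e^{-L}<|z-z_0|<1}g(z)\,\frac{dA(z)}{|z-z_0|^2},$$

when the limit exists. Here dA is area. The mean depends only on the values of g near $z_0$. The *logarithmic density* δ(B) of a set B is the logarithmic mean of its indicator function.

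## III. Known Variants of Newton's Method and Known Results

Put $z^*=z-f(z)/f'(z)$ and

$$A=\frac{f'(z)+f'(z^*)}2,\qquad H=\frac{2f'(z)f'(z^*)}{f'(z)+f'(z^*)},\qquad K=f'\Big(\frac{z+z^*}2\Big).$$

The methods considered in [1] have the form $z-f(z)/Q$, where Q is

- f′(z) for Newton's method (NM);
- A, H or K for the arithmetic mean, harmonic mean and midpoint methods (AN, HN, MN);
- (A+K)/2 for the trapezoidal method (TN);
- (A+2K)/3 for the Simpson method (SN);
- (H+2K)/3 for the harmonic Simpson method (HSN).

All seven are rational methods.

We use three theorems on rational maps of degree at least two. In the first two, $R_y$ is an algebraic family over a smooth irreducible quasi-projective variety Y. It is called *isotrivial* if all its members are Möbius conjugate.

**Theorem 3.1** (McMullen [6]): If, for every q, the multipliers of the fixed points of $R_y^q$ do not depend on y, then the family is isotrivial or consists of Lattès maps.

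**Theorem 3.2** (DeMarco [14]; see also [10, §2.6]): Suppose that the family is not isotrivial. Let $z:Y\to\mathbb P^1$ be a morphism such that z(y) is not preperiodic for at least one y. Then the maps $y\mapsto R_y^n(z(y))$ do not form a normal family on Y.

This is usually stated for curves. The general case follows by restricting to an irreducible curve through two parameters at which the maps are not conjugate, one of them having z(y) not preperiodic.

**Theorem 3.3:** Suppose that two rational maps have infinitely many common preperiodic points, and that neither is conjugate to a power map, a Chebyshev polynomial (up to sign) or a Lattès map. Then some iterates F and G of the two maps satisfy (3).

Indeed, the maps have the same measure of maximal entropy by Baker and DeMarco [15] and Yuan and Zhang [16, Theorem 1.5]. Relation (3) is then the theorem of Levin and Przytycki [17], in the form given by Ye [18, Theorem 1.7]. The excluded maps have at most two attracting fixed points, and Lattès maps have none.

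We also use basic complex dynamics [19] and analytic geometry [20]. In particular, a holomorphic map between open subsets of $\mathbb C^j$ is finite and open near an isolated zero, and every uniformly close holomorphic map has a zero nearby (Rouché's theorem).

## IV. The Independence Theorem and its Proof

**Theorem 4.1:** Let $T_1,\dots,T_k$ be pairwise unrelated rational methods for a degree d ≥ 2k+2. There exist a monic complex polynomial $f_0$ of degree d with simple roots, and a point $z_0\in\mathbb C$, with the following properties.

**(a)** Each map $T_{i,f_0}$ has an attracting cycle of period greater than one.

**(b)** For each i, let $B_i$ be the basin under $T_{i,f_0}$ of any root or any other attracting cycle. Then the following logarithmic densities at $z_0$ exist, and

$$\delta(B_1\cap\dots\cap B_k)=\delta(B_1)\cdots\delta(B_k)>0 .$$

**(c)** Label the roots $\alpha_1,\dots,\alpha_d$ continuously near $f_0$. For every sufficiently small ε > 0 and every neighbourhood U of $(f_0,z_0)$ there is an integer $N_0$ with this property. Assign to each i either the word "trapped" or a pair of integers $(r_i,N_i)$ with $1\le r_i\le d$ and $N_i\ge N_0$. Then on some nonempty open subset of U every $T_i$ behaves as assigned: it is trapped, or it converges to $\alpha_{r_i}$ with iteration count exactly $N_i$.

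**Corollary 4.2:** Under the same hypotheses, for every f in a neighbourhood of $f_0$, each of the $(d+1)^k$ combinations of limit roots and trapping occurs on a nonempty open set of starting points.

The corollary follows from (a) and (b), because there are finitely many combinations and each is an open condition on (f, z). The methods must be unrelated for it to hold, since related methods have the same basins.

### Notation

Identify f with the ordered list of its roots. Let $P\subset\mathbb C^d$ be a nonempty Zariski open set on which the roots are distinct and attracting for all the methods, and on which each $T_{i,f}$ is defined and has constant degree. This degree is at least two, because there are several attracting fixed points. Put $M=P\times\mathbb P^1$, with points x = (f, z). Unless stated otherwise, subvarieties of M are closed.

For one of the methods T, and for a ≥ 0 and q ≥ 1, put

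$$E(T;a,q)=\{(f,z)\in M:\ T_f^{a+q}(z)=T_f^a(z)\}.$$

This hypersurface is finite over P. Its irreducible components are called *T-hypersurfaces*, and each of them projects onto P. The multiplier $(T_f^q)'(T_f^a(z))$ is a regular function on E(T; a, q).

An irreducible variety $X\subset M$ is *special of rank j* if there are sets $E_i=E(T_i;a_i,q_i)$, 1 ≤ i ≤ j, with multipliers $t_i$, such that

- X is an irreducible component of $E_1\cap\dots\cap E_j$, of dimension d+1−j;
- the map $t=(t_1,\dots,t_j):X\to\mathbb C^j$ is dominant.

Let $X^\circ$ be the dense Zariski open set of smooth points of X that lie on no other component of the intersection, and at which t is a submersion and all $t_i\ne1$. A point of $X^\circ$ is *repelling* if all $|t_i|>1$ there. By dominance, the repelling points form a nonempty open set.

Fix a repelling point $x_0$ and write $t_i^0=t_i(x_0)$. The fixed point $T_i^{a_i}(z)$ of $T_i^{q_i}$ at $x_0$ has a holomorphic continuation $b_i(f)$, whose multiplier extends $t_i$ to a neighbourhood of $x_0$ in M. The linearizing map $\psi_{i,f}:\mathbb C\to\mathbb P^1$ depends holomorphically on f, is invertible near 0, and satisfies

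$$\psi_{i,f}(0)=b_i(f),\qquad T_{i,f}^{q_i}(\psi_{i,f}(u))=\psi_{i,f}(t_iu).$$

Its image contains the Julia set and omits at most two points. Using the local inverse at 0, put $\varphi_i(x)=\psi_{i,f}^{-1}(T_{i,f}^{a_i}(z))$. Then, near $x_0$,

$$E_i=\{\varphi_i=0\},\qquad T_{i,f}^{a_i+q_in}(z)=\psi_{i,f}\big(t_i^{\,n}\varphi_i(x)\big)\quad(n\ge0). \tag{4}$$

Write $\varphi=(\varphi_1,\dots,\varphi_j)$. Since t is a submersion on X, we can choose coordinates $(y,w)\in\mathbb C^j\times\mathbb C^{d+1-j}$ centred at $x_0$ such that

$$X=\{y=0\}=\{\varphi=0\},\qquad t_i=t_i^0e^{w_i}\quad(1\le i\le j). \tag{5}$$

Our first goal is a special variety of rank k.

### Two consequences of the known results

**Lemma 4.3:** For i ≠ l, only finitely many $T_i$-hypersurfaces are also $T_l$-hypersurfaces.

**Proof.** Suppose that there are infinitely many. The intersection of any two of them projects into a proper algebraic subset of P. For each pair of iterates, the set of f at which (3) holds is also a proper algebraic subset. Choose f outside all these countably many sets. Then $T_{i,f}$ and $T_{l,f}$ have infinitely many common preperiodic points, and each has at least d ≥ 4 attracting fixed points, but no iterates satisfy (3). This contradicts Theorem 3.3. ∎

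**Lemma 4.4:** Let T be one of the methods, and let Y be a smooth irreducible quasi-projective variety with a morphism to P that has finite fibres.

(i) If dim Y ≥ 4, then T is not isotrivial over Y.

(ii) Let $\tau:Y\to\mathbb C^m$ be a dominant morphism, where m ≥ 0 and dim Y − m ≥ 4. Put

$$Y_q=\{(y,b)\in Y\times\mathbb P^1:\ T_y^q(b)=b,\ (T_y^q)'(b)\ne1\},$$

and let λ be the multiplier on $Y_q$. Then $(\tau,\lambda):Y'\to\mathbb C^{m+1}$ is dominant for some component Y′ of some $Y_q$. The projection Y′ → Y is locally biholomorphic.

**Proof.** (i) Suppose that all the maps are conjugate to one map R. Then each list of roots is a Möbius image of one of finitely many lists of fixed points of R. Such lists form a set of dimension at most three, a contradiction.

(ii) The last assertion is the implicit function theorem. Suppose that the first fails. Then on each of the countably many components of the sets $Y_q$ there is a nontrivial polynomial relation between τ and λ. Choose a regular value in the image of τ at which none of these relations becomes trivial, and take a component of its fibre. For each q, the multipliers of the fixed points of $T^q$ take only finitely many values on this component, so they are constant. Theorem 3.1 now contradicts (i). ∎

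### Moving a special variety

The next lemma replaces a special variety lying inside a variety D by one that meets D at a point in general position.

**Lemma 4.5:** Let X be special of rank j. Let $D\subset M$ be an irreducible variety that contains X and lies in none of $E_1,\dots,E_j$; the case D = M is allowed. Let $D_0\subsetneq D$ and $Z\subsetneq M$ be algebraic subsets, and let μ be a regular function on D. Then there exist a special variety X′ of rank j and a point x such that

$$X'\not\subset Z,\qquad x\in X'\cap(D\setminus D_0),$$

and $|\mu(x)|\ne1$ if μ is not constant.

**Proof.** *Step 1: arcs in D issuing from X.* Enlarge $D_0$ so that it contains every $D\cap E_i$, and hence X. If μ is not constant on D but has a constant value $\mu_0$ on X, add the set $\{\mu=\mu_0\}$ to $D_0$ as well.

There is an irreducible variety V with $X\subset V\subset D$, dim V = dim X + 1 and $V\not\subset D_0$. To find it, work in the local ring of D along X. Extend a nonzero function vanishing on $D_0$ to a system of parameters, and take a component through X of the zero set of the remaining parameters.

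The normalization of V is smooth in codimension one, and it contains a divisor that maps onto X. At a general point of this divisor, the divisor is smooth, coincides locally with the preimage of $D_0$, and maps locally biholomorphically to X. So for a general repelling point $x_0\in X^\circ$, with coordinates (5), there is a holomorphic map γ(s, w) into D, defined for small $s\in\mathbb C$ and small w, such that

$$\gamma(0,w)=(0,w),\qquad \gamma(s,w)\notin D_0\ \text{ for }s\ne0 .$$

The function $\varphi_i\circ\gamma$ vanishes exactly on s = 0. Therefore

$$\varphi_i(\gamma(s,w))=s^{\omega_i}c_i(s,w),\qquad \omega_i\ge1,\quad c_i(0,0)\ne0 . \tag{6}$$

From now on s tends to 0 along a fixed ray. If μ is not constant on D, we arrange that $|\mu(\gamma(s,w))|\neq1$ for small w and small s ≠ 0 on the ray, as follows. Unless μ is a constant of modulus one on X, choose $x_0$ with $|\mu(x_0)|\ne1$. In the remaining case, $\mu\circ\gamma=\mu_0(1+s^rc(s,w))$ with r ≥ 1 and c(0,0) ≠ 0, and we choose a ray on which $s^rc(0,0)>0$.

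*Step 2: returning to the cycles.* At $x_0$, the point $b_i$ is not critical for $T_i^{q_i}$, so it has another preimage. That preimage lies in the Julia set, and so in the image of $\psi_i$. Hence $\psi_i(u_i)=b_i$ for some $u_i\ne0$.

In a chart around $b_i$, put $\chi_i(x,u)=\psi_{i,f}(u)-b_i(f)$. Let $\Delta_i$ be a small closed disc centred at $u_i$, not containing 0, in which $u_i$ is the only zero of $\chi_i(x_0,\cdot)$. Set

$$n_i=\Big\lfloor \frac{\omega_i\log(1/|s|)}{\log|t_i^0|}\Big\rfloor ,$$

and consider the conditions

$$t_i(x)^{n_i}\varphi_i(x)\in\Delta_i,\qquad \chi_i\big(x,\,t_i(x)^{n_i}\varphi_i(x)\big)=0\qquad(1\le i\le j). \tag{7}$$

The numbers $(t_i^0)^{n_i}s^{\omega_i}c_i(0,0)$ stay bounded away from 0 and ∞. So there are bounded numbers $\beta_i=\beta_i(s)$ with

$$(t_i^0)^{n_i}s^{\omega_i}c_i(0,0)\,e^{\beta_i}=u_i .$$

For v in a small polydisc in $\mathbb C^j$, put $w_i=(\beta_i+v_i)/n_i$ for i ≤ j, and $w_i=0$ for i > j. At x = γ(s, w) we have $t_i=t_i^0e^{w_i}(1+O(s))$. Since $n_is\to0$ and w → 0, equation (6) gives

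$$x\to x_0,\qquad t_i(x)^{n_i}\varphi_i(x)\to u_ie^{v_i},$$

uniformly in v. The equations in (7) therefore converge to the system $\chi_i(x_0,u_ie^{v_i})=0$, which has an isolated solution at v = 0.

By Rouché's theorem, (7) has a solution x(s) of this form for all small s on the ray. It lies in $D\setminus D_0$, tends to $x_0$, and satisfies the requirement on μ.

*Step 3: the solution lies on a special variety.* Take a small product neighbourhood $\Omega=\Omega_y\times\Omega_w$ of $x_0$, with both factors polydiscs. We require that on its closure (5) holds, $|t_i|\ge\kappa>1$, and $\chi_i(x,\cdot)$ has no zero on $\partial\Delta_i$. Then (7) defines a closed analytic subset $\Sigma_s$ of Ω, given locally by j equations.

On $\Sigma_s$ we have $\varphi_i=O(\kappa^{-n_i})$, so y → 0 uniformly as s → 0. For small s the projection $\Sigma_s\to\Omega_w$ is therefore proper. Its fibres are compact analytic subsets of a polydisc, so they are finite. It follows that each irreducible component of $\Sigma_s$ has dimension d+1−j and projects onto $\Omega_w$. Let $\Sigma'_s$ be a component through x(s).

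By (4), near each of its points $\Sigma_s$ coincides with the algebraic set

$$\bigcap_{i\le j}E(T_i;\,a_i+q_in_i,\,q_i),$$

and the multipliers there are $t_i^0e^{w_i}$. A component X′ of this algebraic set that contains $\Sigma_s'$ is thus special of rank j.

*Step 4: X′ is not contained in Z.* The map (φ, w) has an isolated zero at $x_0$, so it is finite there. It carries the germ of Z into a proper analytic germ. Hence there is a holomorphic germ h ≠ 0 such that h(φ, w) = 0 on Z near $x_0$.

Fix a small $w^*$ such that $h(\cdot,w^*)\not\equiv0$ and the positive numbers

$$\sigma_i=\omega_i\,\frac{\log|t_i^0e^{w_i^*}|}{\log|t_i^0|}\qquad(1\le i\le j)$$

are linearly independent over $\mathbb Q$. Take a point of $\Sigma_s'$ above $w^*$. It tends to $(0,w^*)$ as s → 0. By (7), the ratios $|\varphi_i|/|s|^{\sigma_i}$ at this point stay bounded away from 0 and ∞.

A nonzero convergent power series has finitely many minimal exponents in the componentwise order. So $h(\cdot,w^*)$ is a finite sum of distinct monomials, each multiplied by a unit. At the chosen point these terms have the sizes of distinct powers of |s|, so one of them dominates. Thus $h(\varphi,w^*)\ne0$ for small s, and the point is not in Z. ∎

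**Lemma 4.6:** Let 1 ≤ j < k and $T=T_{j+1}$. If a special variety of rank j exists, then there is one that lies in no T-hypersurface.

**Proof.** By Lemma 4.3, only finitely many T-hypersurfaces are $T_i$-hypersurfaces for some i ≤ j. Lemma 4.5 with D = M gives a special variety X of rank j that lies in none of these. If X lies in no T-hypersurface at all, we are done.

Otherwise $X\subset D$, where D is a component of some E = E(T; a, q). By the choice of X, the hypersurface D lies in no $E_i$. Let μ be the multiplier on D. If μ is a constant root of unity, replace q by a multiple so that μ = 1.

Put $R_f=T_f^q$. Let ν be the minimum over D of the local degree of $R_f$ at $T_f^a(z)$, and let $D_0\subsetneq D$ be the algebraic set where the local degree is larger. Apply Lemma 4.5 with Z = E. We obtain a special variety $X'\not\subset E$ and a point $x\in X'\cap(D\setminus D_0)$ at which μ is either 1 or not a root of unity.

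We claim that for all m, l ≥ 1,

$$E(T;a+qm,ql)\subset E\quad\text{in a neighbourhood of }x. \tag{8}$$

This proves the lemma. Indeed, every T-hypersurface lies in a set of the form on the left of (8). If X′ lay in one, then an open piece of X′, and hence all of X′, would lie in E.

To prove (8), let b be the value of $T_f^a(z)$ at x, and let R be the map $R_f$ at x. The point b has the same multiplicity as a fixed point of R and of $R^l$. If μ(x) ≠ 1, both multiplicities are one. If μ(x) = 1, this holds because the l-th iterate of $\eta+c\eta^r+\cdots$ is $\eta+lc\eta^r+\cdots$. Every fixed point of $R_f$ is a fixed point of $R_f^l$ of at least the same multiplicity. So, by Rouché's theorem, for nearby f every fixed point of $R_f^l$ near b is fixed by $R_f$.

Now let (f, z) be near x and in the left side of (8). Put $\xi=T_f^a(z)$ and $\xi'=R_f^m(\xi)$. Both points are near b, and ξ′ is fixed by $R_f$. Thus $R_f^m(\xi)=R_f^m(\xi')$, and it is enough to show that ξ = ξ′.

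If μ(x) ≠ 0, this follows because $R_f^m$ is injective near b.

If μ(x) = 0, then ξ′ is the unique fixed point b(f) of $R_f$ near b. The finite map D → P is open, so every nearby f lies under a point of D near x. Hence $R_f$ has local degree at least ν at b(f). On the other hand, $R^m$ has local degree exactly $\nu^m$ at b, because $x\notin D_0$. So b(f) is its own only preimage under $R_f^m$ near b, and again ξ = ξ′. ∎

**Lemma 4.7:** A special variety of rank k exists.

**Proof.** Apply Lemma 4.4(ii) with $T=T_1$, Y = P and m = 0. The closure of Y′ in M is special of rank one.

Now let 1 ≤ j < k and $T=T_{j+1}$, and let X be a special variety of rank j given by Lemma 4.6. We have

$$\dim X-j=d+1-2j\ge5 .$$

Lemma 4.4(ii) gives a locally biholomorphic map $Y'\to X^\circ$ and a fixed point b of $T^q$ over Y′, with multiplier λ, such that (t, λ) is dominant. Shrink Y′ so that (t, λ) is a submersion.

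The points of Y′ at which z is T-preperiodic form a countable union of proper algebraic subsets. Choose a point outside this union with |λ| > 1. Let W be the component through it of a fibre of (t, λ). Then W is smooth of dimension d−2j ≥ 4, so T is not isotrivial over W by Lemma 4.4(i).

The point b is repelling over W, so its backward orbit is infinite. For a suitable N, after removing a proper algebraic subset of W, the set $T_f^{-N}(b)$ has a constant number of points, at least three. Locally these points move holomorphically and without collision. By Theorem 3.2 and Montel's theorem, the orbit of z meets one of them somewhere on W. So $T_f^n(z)=b$ for some n at some point of W. This equation does not hold identically on W.

Let $x\in X^\circ$ be the image of that point, and put $E_{j+1}=E(T;n,q)$. Near x, identify Y′ with X. Then $E_1\cap\dots\cap E_{j+1}$ is the subset of X where $T_f^n(z)=b$, and $t_{j+1}=\lambda$ on it. The fibre of $(t_1,\dots,t_{j+1})$ through x is therefore locally a hypersurface in W, of dimension d−2j−1.

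A component of $E_1\cap\dots\cap E_{j+1}$ through x has dimension at least d−j, and its image under $(t_1,\dots,t_{j+1})$ has dimension at most j+1. Since (d−j)−(j+1) = d−2j−1, the fibre dimension theorem forces equality in both bounds. The component is special of rank j+1, and induction completes the proof. ∎

### Proof of Theorem 4.1

By Lemma 4.7, and Lemma 4.5 with D = M, there is a special variety X of rank k that is not contained in {z = ∞}. Delete that set from $X^\circ$.

**Choice of the point, and proof of (a).** Fix i, a period n and a root of unity. The points of X at which $T_{i,f}$ has a cycle with that exact period and that multiplier form a constructible set. If this set is Zariski dense, it contains a dense Zariski open set. The number of parabolic cycles of a map is bounded in terms of its degree, so this happens for only finitely many n. Hence there is an integer $n_0$ such that, for almost every point of $X^\circ$, no $T_{i,f}$ has a parabolic cycle of period greater than $n_0$.

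The k-tuples of roots of unity of prime orders greater than $n_0$ are Zariski dense in $\mathbb C^k$. Since t is dominant, there is a point $x_1\in X^\circ$ at which each $t_i$ is a root of unity of some prime order $\ell_i>n_0$.

Put $R_i=T_i^{q_i\ell_i}$. Since $t_i\neq1$, the fixed point $T_i^{a_i}(z)$ of $T_i^{q_i}$ has a continuation $b_i$ near $x_1$. In a chart, take a small closed disc around it that contains no other fixed point of $R_i$ at $x_1$. For x near $x_1$, the following hold:

- the number of fixed points of $R_i$ in the disc is bounded;
- $b_i$ is the only one among them that is fixed by $T_i^{q_i}$;
- the integral of $d\eta/(\eta-R_i(\eta))$ around the boundary is bounded.

The map t is open on $X^\circ$. So, for any C > 0, there is a nonempty open set of points of $X^\circ$ near $x_1$ on which

$$\operatorname{Re}\frac1{1-t_i^{\ell_i}}<-C\qquad(1\le i\le k). \tag{9}$$

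These points are repelling. Write $\log t_i=\rho_i+\mathrm i\theta_i$, where $\rho_i>0$. Since t is a submersion, at almost every such point

$$\frac{2\pi}{\rho_1},\ \frac{\theta_1}{\rho_1},\ \dots,\ \frac{2\pi}{\rho_k},\ \frac{\theta_k}{\rho_k}\quad\text{are linearly independent over }\mathbb Q. \tag{10}$$

Take C large, and choose $x_0=(f_0,z_0)$ satisfying (9), (10) and the condition on parabolic cycles.

The fixed points of $R_i$ in the disc, other than $b_i$, have $T_i$-period divisible by $\ell_i$. They are therefore not parabolic, and so they are simple. The residue of $d\eta/(\eta-R_i(\eta))$ at a simple fixed point with multiplier λ is 1/(1−λ). The number of residues and their sum are bounded independently of C. By (9), one of them must have real part greater than 1/2, which means |λ| < 1. This gives an attracting cycle of period at least $\ell_i$, and proves (a).

**Proof of (b).** Fix $f=f_0$ and vary only z. Then

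$$\varphi_i=\kappa_i(z-z_0)^{p_i}\big(1+O(z-z_0)\big),\qquad \kappa_i\ne0,\quad p_i\ge1 .$$

Let $g_i(v)$ be 1 if $\psi_i(e^v)\in B_i$, and 0 otherwise. The basin $B_i$ is completely invariant, so $g_i$ is a function on the torus

$$\mathbb T_i=\mathbb C/(2\pi\mathrm i\,\mathbb Z+\mathbb Z\log t_i).$$

It is the indicator function of a nonempty open set. For $z\neq z_0$ near $z_0$, the indicator function of $B_i$ equals $g_i(\log\varphi_i)$.

First let g be any bounded measurable function on $\mathbb T_i$. We claim that the logarithmic mean of $g(\log\varphi_i)$ is the average of g over $\mathbb T_i$. Choose a local coordinate $\eta=(z-z_0)(1+O(z-z_0))$ in which $\varphi_i=\kappa_i\eta^{p_i}$. Replacing $z-z_0$ by η changes the integral in Definition 2.4 by a bounded amount. Put $\eta=e^\xi$. The average of $g(p_i\xi+\log\kappa_i)$ over $\operatorname{Im}\xi\in[0,2\pi]$ is periodic in Re ξ, with period $\rho_i/p_i$. Its mean over one period is the average of g, as claimed. In particular, $\delta(B_i)$ exists and is positive.

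It remains to show that the logarithmic mean of $\prod_i g_i(\log\varphi_i)$ is the product of the averages of the $g_i$. We first check this with characters in place of the $g_i$. The characters of $\mathbb T_i$ are

$$v\mapsto\exp\mathrm i\Big(m_i\operatorname{Im}v+\frac{2\pi l_i-m_i\theta_i}{\rho_i}\operatorname{Re}v\Big),\qquad m_i,l_i\in\mathbb Z .$$

Put $z=z_0+e^\xi$, so that $\log\varphi_i=p_i\xi+\log\kappa_i+o(1)$ as Re ξ → −∞. Up to an error o(1), a product of characters is then an exponential whose frequency in Re ξ is

$$\sum_i p_i\,\frac{2\pi l_i-m_i\theta_i}{\rho_i}.$$

By (10), this frequency is nonzero unless all the characters are trivial. So the product formula holds for characters. By uniform approximation it holds for continuous functions.

Finally, approximate each $g_i$ in $L^1(\mathbb T_i)$ by a continuous function $h_i$ with values in [0, 1]. We have

$$\Big|\prod_i g_i-\prod_i h_i\Big|\le\sum_i|g_i-h_i| .$$

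By the claim above, after substituting $\log\varphi_i$ the right side has arbitrarily small logarithmic mean. This proves (b).

**Proof of (c).** There are $\varepsilon_0>0$ and c < 1 such that, for f near $f_0$ and all i and r,

$$|T_{i,f}(\zeta)-\alpha_r|\le c\,|\zeta-\alpha_r|\quad\text{whenever }|\zeta-\alpha_r|\le\varepsilon_0 .$$

Let $\varepsilon<\varepsilon_0$. The conditions

$$|\zeta-\alpha_r|>\varepsilon,\qquad |T_{i,f}(\zeta)-\alpha_r|<\varepsilon \tag{11}$$

define a nonempty open set of points ζ. If $\zeta=T_{i,f}^{N-1}(z)$ satisfies (11), then the orbit of z converges to $\alpha_r$ with iteration count exactly N, because the ε-disc is forward invariant.

Each map $T_{i,f_0}^l\circ\psi_{i,f_0}$ has dense image. So for all i, r and $0\le l<q_i$ we can choose $u_{i,r,l}$ such that $\zeta=T_{i,f}^l(\psi_{i,f}(u_{i,r,l}))$ satisfies (11) at $f=f_0$. By (a), we can also choose $u_i^*$ such that $T_i$ is trapped at $(f,\psi_{i,f}(u_i^*))$ for $f=f_0$. These finitely many conditions remain true for all f near $f_0$.

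Consider an assignment as in (c). If i is assigned $(r_i,N_i)$, write $N_i-1=a_i+q_in_i+l_i$ with $0\le l_i<q_i$, and put $u_i=u_{i,r_i,l_i}$. If i is assigned "trapped", put $n_i=N_0$ and $u_i=u_i^*$.

On the slice w = 0 we have $t_i=t_i^0$. The restriction of φ to this slice has an isolated zero at $x_0$, so it is open there. Hence, when $N_0$ is large enough, for every assignment the system

$$\varphi_i(x)=u_i\,(t_i^0)^{-n_i}\qquad(1\le i\le k)$$

has a solution on the slice in any prescribed neighbourhood of $x_0$. By (4), every method behaves as assigned at this solution. Trapping and (11) are open conditions, so the same holds on an open subset of U. This proves (c). ∎

## V. Examples

We check the hypothesis for the seven methods of Section III. Let α be a root, and put e = z − α and $c_r=f^{(r)}(\alpha)/(r!f'(\alpha))$. The expansions (16), (18) and (20) of [1] show that each of the six modified denominators has the form

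$$Q=f'(\alpha)\big(1+c_2e+\beta e^2+O(e^3)\big).$$

The error after one step is then $(\beta-c_3)e^3+O(e^4)$. The values are collected in Table 1.

**Table 1**

| Method | β | Leading error term |
|---|---|---|
| NM | – | $c_2e^2$ |
| AN | $c_2^2+\frac32c_3$ | $(c_2^2+\frac12c_3)e^3$ |
| HN | $\frac32c_3$ | $\frac12c_3e^3$ |
| MN | $c_2^2+\frac34c_3$ | $(c_2^2-\frac14c_3)e^3$ |
| TN | $c_2^2+\frac98c_3$ | $(c_2^2+\frac18c_3)e^3$ |
| SN | $c_2^2+c_3$ | $c_2^2e^3$ |
| HSN | $\frac23c_2^2+c_3$ | $\frac23c_2^2e^3$ |

If (3) holds, then F and G have the same local degree at α. Since $2^m\ne3^n$, NM is unrelated to the other six. For two third order methods we get m = n. Comparing leading coefficients in $F\circ F=F\circ G$ then shows that the ratio of their error constants is a constant root of unity. Since $c_2$ and $c_3$ vary independently, no pair in Table 1 has this property.

The seven methods are therefore pairwise unrelated, and Theorem 4.1 applies in every degree d ≥ 16. For one polynomial of degree 16, every subset of the seven is exactly the set of methods that converge to a root on some open set of starting points. By (c), every ranking of the seven by iteration count also occurs on an open set of pairs (f, z). For two methods, degree six is enough. For instance, HSN has a smaller error constant than SN, but at a fixed small tolerance it can need arbitrarily many times as many steps to reach the same root of a sextic from the same point.

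One reversal can be checked by hand. For $f(z)=z^3-10$ and the starting point −1, [1] reports that HSN converges and AN does not. For real z with −1/2 ≤ z < 0 we have H > 0, so the HSN step satisfies

$$0<T_f(z)-z\le\frac{3(10-z^3)}{2K}=\frac{18z^4(10-z^3)}{25(z^3+2)^2}<\frac{|z|}{3}.$$

The HSN iterates therefore stay negative and increase to 0, which is not a root. From the same points, Newton's method reaches the positive axis in one step and converges to $\sqrt[3]{10}$.

## VI. Discussion

For pairwise unrelated rational methods in degree d ≥ 2k+2, no combination of limits or failures of k−1 methods excludes any limit, or failure, of the remaining one. The case k = 2 gives a dichotomy for every pair of rational methods when d ≥ 6. Either they have identical basins for the roots, or each converges to a root on an open set of pairs (f, z) where the other is trapped. A change of mean or of quadrature rule that keeps a method rational therefore cannot enlarge its convergence set without losing part of it.

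For k = 1 the bound d ≥ 4 is best possible, because McMullen [6] gave a generally convergent rational method for cubics. We do not claim that 2k+2 is the least possible degree for k ≥ 2.

The theorem concerns complex polynomials and complex starting points. It does not cover methods with memory, with branching, or with non-rational operations such as a geometric mean. The statistical independence in (b) refers to logarithmic density at one point for one polynomial. It does not prevent one method from being better on average for a specified distribution of problems.
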